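# Robust Aggregation of Arbitrary Forecasts with Adversarial Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule maker must predict a binary state from $n$ reports, $k$ of which come from omniscient adversaries. She knows the marginal distribution of a truthful report but not the correlation between reports. Guo and Kong (WWW 2025) studied this problem for two-valued reports, L1 and L2 loss, and a bounded ratio of adversaries. They left the aggregation of probabilistic forecasts open.

We find an optimal aggregator for every forecast distribution, every loss function and every ratio $0<k/n<1/2$. It clips the forecasts to an explicit interval, deletes the $k$ smallest and the $k$ largest, and follows a random survivor. The interval does not depend on the loss, and for convex losses the survivors may be averaged. This rule always minimizes the worst-case expected loss, which we give in closed form. It also minimizes the worst-case regret if the forecast distribution has no atoms and, for any informative distribution and any ratio other than $1/3$, if $n$ is large enough. We then treat experts with different marginals. Finally, we correct the published multi-state theorem and give a necessary and sufficient condition for truncation to be optimal there.

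## 1 Introduction

You ask ten forecasters for the chance that a river will flood next month. Two of them may have been paid to mislead you. Past records tell you how an honest forecast is distributed, but not how much the forecasters rely on the same sources. What number should you announce?

Guo and Kong [1] posed this question for experts who can say only "high" or "low". They measured an aggregator by its worst-case regret against a Bayesian who sees the truthful reports and knows their joint distribution. When adversaries are few, their answer is the truncated mean under L1 loss and a rescaled truncated mean under L2 loss.

Forecasts also express confidence, which an adversary can fake. The reports can no longer be summarized by one count, and the argument in [1] rests on that count. Indeed, [1] shows that one adversary can make forecasts useless when their marginals are unrestricted, and names forecast aggregation as a direction for future work.

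We show that, with known marginals, the problem reduces to one about a single expert. The corrupted panel is worth exactly as much as one truthful expert from whose signal distribution an opponent may delete a fraction $k/(n-k)$ in each state. The opponent deletes from the most confident correct forecasts. Extreme confidence then carries no extra information, so the optimal rule clips it.

### 1.1 Summary of Results

**Theoretical Results.** Table 1 compares our main result, Theorem 4.3, with the main theorems of [1].

| | Guo and Kong [1] | This paper |
|---|---|---|
| Reports | two values | any distribution |
| Loss | L1 and L2 | all losses at once |
| Adversary ratio | below a bound set by the signals | any value in $(0,1/2)$ |
| Optimal rule | one for each loss | clip, then truncate |

*Table 1. Our minimax loss results need no further assumption. Our minimax regret results need the condition in Definition 4.2, which cannot simply be dropped, even in the setting of [1].*

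Write $\delta=k/(n-k)$, and let $\mu$ be the prior.

- **L1 loss.** The value is $\min\{e/(1-\delta),\mu,1-\mu\}$, where $e$ is the error of one truthful expert.
- **L2 loss.** The clipped truncated mean is optimal, and the plain truncated mean generally is not. The reports are useful exactly when $\delta$ is below the total variation distance between a truthful report's distributions in the two states.
- **Unknown distribution.** If only the prior and the experts' expected loss are known, either unclipped truncation or ignoring the reports is optimal.

**Extensions.** Section 5 considers more than two states, where truncation can be worse than following a random report. Section 6 drops the symmetry of the experts. A small linear program then gives the minimax loss of every finite decision problem. Under L1 loss, an optimal rule is a constant or a truncated mean over a committee of the best experts.

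## 2 Related Work

**Robust Information Aggregation.** The regret criterion is due to Arieli, Babichenko and Smorodinsky [2]. Arieli et al. [3] prove that the random dictator is optimal for many symmetric experts with binary reports and unknown correlation. De Oliveira, Ishii and Lin [4] allow different marginals and study the worst-case payoff. They show that following the best expert is optimal for two states and two actions, and they split larger problems into binary ones. Section 6 uses this threshold viewpoint and adds adversaries. Other work treats substitutable signals [5], calibration constraints [6], unknown priors [7] and quantile reports [8]. These models have no adversarial experts.

Our closest predecessor is [1], whose model we use. We also borrow its idea of a worst case in which the adversaries cancel $k$ correct experts while the benchmark makes no error. Its authors remark that their method for two-valued reports extends to convex losses.

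**Adversarial Information Aggregation.** Detection with Byzantine sensors [9, 10] and mean estimation by trimming [11] are usually studied with independent honest observations. Here the dependence is adversarial too.

**Robust Hypothesis Testing.** Clipped likelihood ratios go back to Huber [12], and Kassam [13] studied least favorable pairs for bounded densities. Vallinayagam, Pensia and Jog [14] give the least favorable pair for subtractive contamination. Lemma A.2 is that pair written in terms of posteriors, and we do not claim it as new. Our contribution is the exact equivalence between that one-observation problem and a correlated panel with adversaries, together with the aggregator that attains it.

## 3 Problem Statement

The state is $\omega\in\{0,1\}$, with $\mu=\Pr[\omega=1]\in(0,1)$. There are $k\ge1$ adversaries and $N=n-k>k$ truthful experts. Put $\gamma=k/n$ and $\delta=k/N=\gamma/(1-\gamma)$.

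Each truthful expert reports her posterior $x_i\in[0,1]$. These posteriors have a common known distribution $F$ with mean $\mu$. Given the state, a truthful report therefore has law
$$P_1(dx)=\frac{x}{\mu}F(dx)\qquad\text{or}\qquad P_0(dx)=\frac{1-x}{1-\mu}F(dx).$$
The total variation distance between these laws is
$$\tau=\frac{\mathbb E_F(x-\mu)_+}{\mu(1-\mu)}.$$
The model of [1] is the case where $F$ has two atoms. There $a$ and $b$ denote the probabilities of the high report in states 1 and 0, and $\tau=a-b$.

An information structure $\theta$ is any joint law of $\omega$ and the truthful reports with these marginals. The adversaries see the state and the truthful reports, and choose $k$ further reports by a randomized strategy $\sigma$. We call $(\theta,\sigma)$ a *scenario*. Every joint law of the state and all $n$ reports with the right truthful marginals is a scenario. An aggregator $f$ maps the multiset of reports to a possibly random action.

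A loss is a function $\ell(y,\omega)\in[0,\infty]$ on an arbitrary action space. We assume that each belief $p$ has a best action $y(p)$, measurable in $p$, with finite losses when $0<p<1$. With the convention $0\cdot\infty=0$, write
$$\lambda_\omega(p)=\ell(y(p),\omega),\qquad H(p)=p\lambda_1(p)+(1-p)\lambda_0(p).$$
We normalize $H(0)=H(1)=0$, which does not affect regret. For L2 loss, log loss and other proper losses, $y(p)=p$. For L1 loss, $y(p)=\mathbf 1[p>1/2]$.

**Robust Aggregation Paradigm.** Let $L(f,\theta,\sigma)$ be the expected loss of $f$. The benchmark knows $\theta$, sees the multiset of truthful reports and acts optimally. Let $L_{opt}(\theta)$ be its expected loss. The minimax loss and minimax regret are
$$L^*=\inf_f\sup_{\theta,\sigma}L(f,\theta,\sigma),\qquad R^*=\inf_f\sup_{\theta,\sigma}\big[L(f,\theta,\sigma)-L_{opt}(\theta)\big].$$
Regret never exceeds loss. Hence, when $R^*=L^*$, an aggregator that attains $L^*$ also attains $R^*$.

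## 4 Theoretical Results

Complete proofs for this section are in Appendices A and B.

### 4.1 General Losses

For $0<t<1$, define
$$u_t(x)=\frac{(x-t)_+}{1-t},\qquad v_t(x)=\frac{(t-x)_+}{t},$$
and extend by continuity to $u_1(x)=\mathbf 1[x=1]$ and $v_0(x)=\mathbf 1[x=0]$. If $\delta\le\tau$, the *clipping levels* are
$$\alpha=\min\{t\in[0,\mu]:\mathbb E_Fv_t\ge\delta(1-\mu)\},\qquad \beta=\max\{t\in[\mu,1]:\mathbb E_Fu_t\ge\delta\mu\}.\tag{1}$$
They exist because both expectations are continuous in $t$, with $\mathbb E_Fv_\mu=\tau(1-\mu)$ and $\mathbb E_Fu_\mu=\tau\mu$. If $\delta>\tau$, set $\alpha=\beta=\mu$. Let $\hat x$ be the point of $[\alpha,\beta]$ nearest to $x$.

**Definition 4.1 (clipped aggregators).** Sort the reports as $x_{(1)}\le\dots\le x_{(n)}$. The *clipped random dictator* draws $j$ uniformly from $\{k+1,\dots,n-k\}$ and plays $y(\hat x_{(j)})$. On a convex action space, the *clipped truncated mean* plays the average of these $n-2k$ actions.

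**Definition 4.2 (regular instance).** The triple $(n,k,F)$ is *regular* if at least one of the following holds:

1. $F$ has no atoms;
2. $\delta\le\tau$ and $n\ne3k$;
3. $N\tau\ge1$ and $n\notin\{2k+1,3k\}$.

For fixed $F$ with $\tau>0$ and fixed $\gamma\neq1/3$, every large enough panel is regular.

**Theorem 4.3.** *For every $F$, every $n>2k\ge2$ and every loss, the clipped random dictator attains the minimax loss, which equals*
$$V=\frac{\mathbb E\,\lambda_\omega(\hat x)-\delta\big[\mu\lambda_1(\beta)+(1-\mu)\lambda_0(\alpha)\big]}{1-\delta}.\tag{2}$$
*Here the expectation is over the state $\omega$ and one truthful report $x$. On every regular instance, the same aggregator attains the minimax regret, and $R^*=V$. If the loss is convex in the action, both statements also hold for the clipped truncated mean.*

The levels (1) depend only on $F$ and $\gamma$. The rule maker can therefore publish one random forecast, and every user who acts on it gets the optimal guarantee for his own loss.

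**Proof Sketch.** We prove two matching bounds.

- *Upper bound.* In each state, subtract the smallest loss that a clipped forecast can incur. The remainder is nonnegative and monotone in the forecast. Its sum over the middle $n-2k$ reports is thus at most its sum over the truthful reports.
- *Lower bound.* Split $P_\omega=(1-\delta)Q_\omega+\delta D_\omega$ so that a draw $Z\sim Q_\omega$ has posterior $\hat Z$. Let $n-2k$ truthful experts report $Z$, and let the other $k$ share a draw from $D_\omega$. The adversaries share a draw from $D_{1-\omega}$. The aggregator learns nothing beyond $Z$, while the benchmark reads the state from the block of size $k$.

### 4.2 L1 Loss

Let $e=\mathbb E_F\min\{x,1-x\}$.

**Corollary 4.4.** *Under L1 loss,*
$$V=\min\Big\{\frac{1-\gamma}{1-2\gamma}\,e,\ \mu,\ 1-\mu\Big\}.$$
*If the first term is smallest, the $k$-truncated mean of the votes $\mathbf 1[x_i>1/2]$ attains $V$. Otherwise a constant does.*

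For two-valued reports, the bound on $\gamma$ in [1, Theorem 4.2] rearranges to the condition that the first term is smallest. That condition implies $\delta\le\tau$, since $e\ge(1-\tau)\min\{\mu,1-\mu\}$. So we recover their theorem whenever $n\ne3k$. On regular instances we also prove their remark that a constant is optimal beyond the bound.

**Discussion.** The case $n=3k$ is a real exception, although [1] does not exclude it. Take $n=3$, $k=1$, $\mu=1/2$ and $a=1-b=0.9$, so that $V=0.2$. Let $r_\omega(j)$ be the probability of $j$ high truthful reports in state $\omega$. Majority vote has loss at most
$$\tfrac12\big[r_1(0)+r_1(1)+r_0(1)+r_0(2)\big],$$
while the benchmark has loss
$$\tfrac12\big[r_1(0)+\min\{r_0(1),r_1(1)\}+r_0(2)\big].$$
The regret is at most $\frac12\max\{r_0(1),r_1(1)\}\le0.1$, so $R^*<V$.

### 4.3 L2 Loss

**Corollary 4.5.** *Under L2 loss, the forecast $\frac1{n-2k}\sum_{j=k+1}^{n-k}\hat x_{(j)}$ attains*
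$$V=\frac{\mathbb E_F\big[x(1-x)+(x-\hat x)^2\big]-\delta\big[\mu(1-\beta)^2+(1-\mu)\alpha^2\big]}{1-\delta}.$$
*Moreover, $V<\mu(1-\mu)$ if and only if $\gamma<\tau/(1+\tau)$.*

**Example 4.6 (uniform forecasts).** Let $F$ be uniform on $[0,1]$, so $\tau=1/2$. For $\gamma\le1/3$, the clipping interval is $[\delta,1-\delta]$. The minimax regrets under L1, L2 and log loss are, respectively,
$$\frac1{4(1-\delta)},\qquad\frac{1-2\delta^3}{6(1-\delta)},\qquad\frac{1-2\delta}{2(1-\delta)}-\ln(1-\delta).$$
At $\gamma=1/3$ they reach $1/2$, $1/4$ and $\ln2$, the losses of ignoring the experts.

**Discussion.** Clipping is necessary in general. For $\delta\le\tau$, any aggregator has L2 loss $V+\mathbb E(f-\hat Z)^2$ in our lower-bound scenario. The plain truncated mean exceeds $\beta$ there whenever $Z>\beta$. It therefore fails to attain $V$ if $F$ puts mass on $(\beta,1)$.

For two-valued reports and $\delta<a-b$, solving (1) gives the aggregator of [1, Theorem 4.8]. That theorem is stated for all $\delta\le\min\{a,1-b\}$, which is too wide a range. For $\mu=1/2$, $a=1-b=0.6$, $n=13$ and $k=3$, it gives regret $12/49$. This instance is regular and has $\delta>\tau$, so the true value is $1/4$.

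### 4.4 If the Forecast Distribution Is Unknown

**Corollary 4.7.** *Let $n\neq3k$. Suppose the rule maker knows only $\mu$ and a bound $\mathbb E_FH(x)\le B$, and the worst case also ranges over $F$. Then the minimax regret is $\min\{B/(1-\delta),H(\mu)\}$. It is attained by Definition 4.1 without clipping, or by the constant $y(\mu)$.*

For instance, if only the prior and the experts' Brier score are known, the plain truncated mean is optimal whenever anything beats the prior.

## 5 Extension: Multi-state Setting

We now take the multi-state model of [1]. There are $m\ge3$ states with prior $(\mu_\omega)$. Experts and aggregator each name a state, and the loss is 0–1. In state $\omega$, each truthful expert is correct with probability $q_\omega$, and her wrong answers are unrestricted. The *$k$-ignorance random dictator* of [1] deletes up to $k$ reports of each state and follows a random remaining report. It acts arbitrarily if none remains. Put
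$$\mu^*=\max_\omega\mu_\omega,\qquad\varepsilon=\frac{1-\sum_\omega\mu_\omega q_\omega}{1-\delta}.$$

**Theorem 5.1.** *Let $n\ne3k$, and let $q_\omega\ge\delta$ for all $\omega$.*

*(a) The $k$-ignorance random dictator has worst-case regret $\varepsilon$. It is optimal if and only if $\varepsilon\le\min\{1/2,1-\mu^*\}$.*

*(b) Suppose also that $n>3k$ and $k\ge m-1$, and that each $q_\omega$ is only a lower bound on the probability of being correct. Then*
$$R^*=\min\{\varepsilon,\ \gamma+(1-2\gamma)\varepsilon,\ 1-\mu^*\}.$$
*The three terms are guaranteed by the $k$-ignorance random dictator, by following a uniformly random report, and by naming the likeliest state.*

Part (a) corrects [1, Theorem 5.2]. The proof there bounds the number of remaining reports by $n-mk$, which fails when some state receives fewer than $k$ reports. Take three equally likely states and $\gamma=0.1$. Both of the following cases satisfy the hypotheses in [1].

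- For $q_\omega=0.6$, the stated regret is $13/35$, but the true regret is $9/20$.
- For $q_\omega=0.5$, we have $\varepsilon=9/16$, so the $k$-ignorance random dictator is not optimal.

The proof of Theorem 5.1 is in Appendix C.

## 6 Extension: Asymmetric Experts

We return to two states. Truthful expert $i$ now has her own forecast distribution $F_i$ with mean $\mu$, which we call her *type*. The rule maker knows the list $F_1,\dots,F_N$. A report consists of a type and a forecast, and each adversary may claim any type. With one type, this is the model of Section 3.

Suppose that $y(p)$ takes finitely many values, all with finite losses. Then $H$ is piecewise linear. Let $\mathcal Z$ consist of its breakpoints together with 0 and 1, and put
$$G_t(x)=\min\{(1-t)x,\ t(1-x)\}.$$
Let $W$ be the value of the following linear program in the variables $q(z)$ and $w_i(z)$, for $z\in\mathcal Z$ and $i\le N$:
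$$\begin{aligned}
\text{maximize}\quad&\textstyle\sum_zH(z)q(z)\\
\text{subject to}\quad&\textstyle\sum_z zq(z)=\mu,\quad\sum_z(1-z)q(z)=1-\mu,&&&\text{(3a)}\\
&\textstyle\sum_zG_t(z)w_i(z)\le\mathbb E_{F_i}G_t&&\text{for all } i \text{ and } t\in\mathcal Z,&\text{(3b)}\\
&\textstyle0\le w_i(z)\le q(z),\quad\sum_iw_i(z)=(N-k)q(z)&&\text{for all } i \text{ and } z.&\text{(3c)}
\end{aligned}$$

**Theorem 6.1.** *The minimax loss is $W$, and an optimal dual solution yields an aggregator attaining it. If the $F_i$ have no atoms, the minimax regret is also $W$.*

Under L1 loss the program has a closed-form solution. Let $e_i=\mathbb E_{F_i}\min\{x,1-x\}$, ordered so that $e_1\le\dots\le e_N$.

**Corollary 6.2.** *Under L1 loss,*
$$W=\min\Big\{\mu,\ 1-\mu,\ \min_{k<j\le N}\frac{e_1+\dots+e_j}{j-k}\Big\}.$$
*Let $j$ be the largest minimizer of the inner minimum. Let $X$ count the reports above $1/2$ that claim one of the types $F_1,\dots,F_j$. Then $W$ is attained by a constant, or by outputting the point of $[0,1]$ nearest to $(X-k)/(j-k)$.*

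When all $e_i$ are equal, this is Corollary 4.4. Setting $k=0$ in the formula gives the best-expert value of [4]. The proofs are in Appendix D.

## 7 Conclusion

For symmetric experts and a binary state, clipping followed by truncation minimizes the worst-case loss for every forecast distribution, loss and adversary ratio below one half. It also minimizes regret on all regular instances. We have not determined the minimax regret on irregular instances, or for asymmetric experts whose distributions have atoms. In those cases our values are exact for the loss but only upper bounds for the regret. Probabilistic forecasts over three or more states also remain open.

## A Auxiliary Tools

**Lemma A.1 (upper bound).** *For any levels $0\le\alpha\le\mu\le\beta\le1$, the clipped random dictator has expected loss at most the right side of (2) in every scenario.*

*Proof.* We first check that $\lambda_1$ is nonincreasing and $\lambda_0$ is nondecreasing. For $0<p<p'<1$, put $\Delta_\omega=\lambda_\omega(p')-\lambda_\omega(p)$. Optimality of $y(p)$ and $y(p')$ gives
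$$\frac p{1-p}\Delta_1+\Delta_0\ \ge\ 0\ \ge\ \frac{p'}{1-p'}\Delta_1+\Delta_0,$$
so $\Delta_1\le0\le\Delta_0$. At the endpoints, $\lambda_1(1)=0$, and $p\lambda_1(p)\le H(p)\le p\lambda_1(0)$ because $\lambda_0(0)=0$. The endpoints for $\lambda_0$ are symmetric.

Next, let $T$ be the set of truthful experts. Every monotone $g\ge0$ satisfies
$$\sum_{j=k+1}^{n-k}g(x_{(j)})\le\sum_{i\in T}g(x_i).\tag{4}$$
Indeed, the terms on the left are among the $N$ smallest of the $n$ values of $g$. Those $N$ values sum to at most the right side.

In state 1, apply (4) to $g(x)=\lambda_1(\hat x)-\lambda_1(\beta)$. Since $N/(n-2k)=1/(1-\delta)$, the expected loss in that state is at most
$$\lambda_1(\beta)+\frac{\mathbb E_{P_1}\lambda_1(\hat x)-\lambda_1(\beta)}{1-\delta}=\frac{\mathbb E_{P_1}\lambda_1(\hat x)-\delta\lambda_1(\beta)}{1-\delta}.$$
In state 0, use $g(x)=\lambda_0(\hat x)-\lambda_0(\alpha)$. Averaging over the state proves the lemma. ∎

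**Lemma A.2 (least favorable pair; cf. [12–14]).** *Let $\delta\le\tau$ and use the levels (1). There are probability measures with $P_\omega=(1-\delta)Q_\omega+\delta D_\omega$ such that:*

1. *$D_1$-almost surely, $x>\mu$ and $\hat x=\beta$;*
2. *$D_0$-almost surely, $x<\mu$ and $\hat x=\alpha$;*
3. *if $Z\sim Q_\omega$ in state $\omega$, then $\Pr[\omega=1\mid Z]=\hat Z$.*

*Proof.* Let $D_1$ and $D_0$ be the normalizations of the measures $u_\beta F$ and $v_\alpha F$. Properties 1 and 2 are immediate. By (1) and $u_\beta(x)\le x$,
$$\delta\mu D_1\le u_\beta F\le\mu P_1.$$
By continuity in (1), the first inequality is an equality if $\beta<1$. Likewise,
$$\delta(1-\mu)D_0\le v_\alpha F\le(1-\mu)P_0,$$
with equality in the first inequality if $\alpha>0$. Hence $Q_\omega=(P_\omega-\delta D_\omega)/(1-\delta)$ is a probability measure.

Now compare the $F$-densities of $(1-\delta)\mu Q_1$ and $(1-\delta)(1-\mu)Q_0$.

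- For $x>\beta$, they are $x-u_\beta(x)=\frac\beta{1-\beta}(1-x)$ and $1-x$. The posterior is $\beta$.
- For $x<\alpha$, they are $x$ and $1-x-v_\alpha(x)=\frac{1-\alpha}\alpha x$. The posterior is $\alpha$.
- For $x\in[\alpha,\beta]\cap(0,1)$, they are $x$ and $1-x$. The posterior is $x$.
- For $x=\beta=1$ or $x=\alpha=0$, only state $x$ can have positive density. The posterior is $x$. ∎

**Lemma A.3 (a bad scenario).** *Suppose $P_\omega=(1-\eta)Q_\omega+\eta D_\omega$ for probability measures $Q_\omega$ and $D_\omega$. Let $J\in\{1,\dots,k\}$ be random with mean $N\eta$. Draw $Z\sim Q_\omega$. Draw $J$, $S_0\sim D_0$ and $S_1\sim D_1$ independently of each other and of $(\omega,Z)$. Generate the reports as follows.*

- *A uniformly random set of $J$ truthful experts reports $S_\omega$.*
- *Exactly $J$ adversaries report $S_{1-\omega}$.*
- *Everyone else reports $Z$.*

*This is a scenario, and in it every aggregator has expected loss at least $\mathbb E\,H(\Pr[\omega=1\mid Z])$.*

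*Proof.* Each truthful expert is selected with probability $\eta$, so her report has law $P_\omega$ in state $\omega$. The aggregator sees $J$ copies of $S_0$, $J$ copies of $S_1$ and $n-2J$ copies of $Z$. Given $Z$, this multiset is independent of $\omega$. So the aggregator cannot beat the best action based on $Z$. ∎

The next lemma converts loss into regret. It hides the state behind a key known only to the benchmark, in the spirit of the secret-sharing examples in [5].

**Lemma A.4 (hidden key).** *Consider a scenario that first draws $\omega$ and a finite-valued variable $\xi$, and then draws conditionally independent values $Y_1,\dots,Y_d$. Suppose that $(\omega,\xi)$ determines which value each expert reports. Suppose also that $Y_1$ and $Y_2$ have atomless conditional laws and always appear among the truthful reports. Then the worst-case regret of any aggregator is at least its expected loss in this scenario.*

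*Proof.* The conditional distribution functions of $Y_1$ and $Y_2$ form a finite family $\mathcal G$ of continuous functions. Generate $Y_1$ and $Y_2$ by applying the corresponding quantile functions to independent uniform variables $U_1$ and $U_2$.

For $\kappa\in[0,1)$, modify the scenario in state 1 only, by setting $U_2=U_1+\kappa\bmod1$. This preserves the joint law of each report with the state. Averaging over uniform $\kappa$ recovers the original scenario.

Consider the test that declares state 1 exactly when
$$\Phi'(x')-\Phi(x)\equiv\kappa\pmod1$$
for some truthful reports $x,x'$ and some $\Phi,\Phi'\in\mathcal G$. In state 1 the congruence holds almost surely. In state 0, the law of the reports does not depend on $\kappa$, and each report profile satisfies the congruence for only finitely many $\kappa$. By Fubini's theorem, for almost every $\kappa$ the test is almost surely correct.

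For those $\kappa$ the benchmark has zero loss, so regret equals loss. The worst-case regret is at least the average of these losses, which is the loss in the original scenario. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.3

By Lemma A.1, the clipped random dictator has loss, and hence regret, at most $V$. For convex losses, Jensen's inequality gives the same bound for the clipped truncated mean. It remains to prove the lower bounds.

*Loss when $\delta\le\tau$.* Apply Lemma A.3 with $\eta=\delta$, $J=k$ and the measures of Lemma A.2. Every aggregator has loss at least
$$\mathbb E\,H(\hat Z)=\mu\,\mathbb E_{Q_1}\lambda_1(\hat x)+(1-\mu)\,\mathbb E_{Q_0}\lambda_0(\hat x).$$
Substitute $Q_\omega=(P_\omega-\delta D_\omega)/(1-\delta)$ and use properties 1 and 2 of Lemma A.2. The result is $V$.

*Loss when $\delta\ge\tau$.* Let $C=\min(P_0,P_1)/(1-\tau)$ be the normalized common part of $P_0$ and $P_1$. Then $(1-\delta)C\le P_\omega$. Apply Lemma A.3 with
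$$\eta=\delta,\qquad J=k,\qquad Q_0=Q_1=C,\qquad D_\omega=\frac{P_\omega-(1-\delta)C}{\delta}.$$
Every aggregator has loss at least $H(\mu)$. When $\delta>\tau$, we have $\alpha=\beta=\mu$, so (2) gives $V=H(\mu)$. Thus $L^*=V$ in all cases.

*Regret under condition 1.* In both constructions, $Q_\omega$ and $D_\omega$ are absolutely continuous with respect to $F$, so they have no atoms. Lemma A.4 with $Y_1=Z$ and $Y_2=S_\omega$ gives $R^*\ge V$.

*Regret under condition 2.* In the first construction, $S_0<\mu<S_1$. The number of truthful reports above $\mu$ lies in $\{k,N\}$ in state 1 and in $\{0,N-k\}$ in state 0. These sets are disjoint because $n\ne3k$. The benchmark has zero loss, so $R^*\ge V$.

*Regret under condition 3.* By the previous case we may assume $\delta>\tau$, so $1\le N\tau<k$. Choose $J\in\{1,k\}$ with mean $N\tau$. Apply Lemma A.3 with
$$\eta=\tau,\qquad Q_0=Q_1=C,\qquad D_\omega=\frac{(P_\omega-P_{1-\omega})_+}{\tau}.$$
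Every aggregator has loss at least $H(\mu)=V$. Again $S_0<\mu<S_1$. The number of truthful reports above $\mu$ lies in $\{1,k,N\}$ in state 1 and in $\{0,N-k,N-1\}$ in state 0. These sets are disjoint because $N\ge k+2$ and $N\ne2k$. Hence $R^*\ge V$. ∎

### B.2 Proofs of the Corollaries

*Proof of Corollary 4.4.* By Lemma A.1 with levels 0 and 1, the truncated mean of the votes has loss at most $e/(1-\delta)$. The constants 0 and 1 have losses $\mu$ and $1-\mu$. So $V=L^*$ is at most each of the three terms.

Now evaluate (2) at the levels (1). If $\beta\le1/2$, then $y(\hat x)=0$ always and $V=\mu$. If $\alpha>1/2$, then $y(\hat x)=1$ always and $V=1-\mu$. Otherwise $y(\hat x)=y(x)$ and $\lambda_1(\beta)=\lambda_0(\alpha)=0$, so $V=e/(1-\delta)$. ∎

*Proof of Corollary 4.5.* The formula follows from (2) and
$$\mathbb E[(\hat x-\omega)^2\mid x]=x(1-x)+(x-\hat x)^2.$$
The condition $\gamma<\tau/(1+\tau)$ means $\delta<\tau$. If it fails, Section B.1 gives $V\ge\mu(1-\mu)$. If it holds, then $Q_0\ne Q_1$ in Lemma A.2, since equality would force $\tau\le\delta$. So $\hat Z$ is not constant, and $V=\mu(1-\mu)-\operatorname{Var}\hat Z<\mu(1-\mu)$. ∎

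*Proof of Corollary 4.7.* Lemma A.1 with levels 0 and 1 gives the bound $B/(1-\delta)$, and the constant $y(\mu)$ gives $H(\mu)$.

For the lower bound we may assume $H(\mu)>0$. Put $w=\min\{B/H(\mu),1-\delta\}$. Let $F$ have mass $w$ at $\mu$, mass $(1-w)\mu$ at 1 and mass $(1-w)(1-\mu)$ at 0. Then $\mathbb E_FH\le B$ and $\tau=1-w\ge\delta$, and (1) gives $\alpha=0$ and $\beta=1$. This instance is regular. By Theorem 4.3 its minimax regret is $wH(\mu)/(1-\delta)$, as required. ∎

## C Proof of Theorem 5.1

Put $\pi_\omega=(q_\omega-\delta)/(1-\delta)\in[0,q_\omega]$. Then $\sum_\omega\mu_\omega\pi_\omega=1-\varepsilon$ and $\pi_\omega+(1-\pi_\omega)\delta=q_\omega$.

**Upper bounds.** Let $X$ be the number of correct truthful reports. The $k$-ignorance random dictator is correct with probability at least $(X-k)/(n-2k)$. This is trivial if $X\le k$, or if only the true state survives the deletion. Otherwise at least two states survive, so at most $n-2k$ reports remain, and at least $X-k$ of them are correct. Taking expectations bounds the loss by $\varepsilon$.

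Following a uniformly random report has loss at most
$$1-(1-\gamma)\sum_\omega\mu_\omega q_\omega=\gamma+(1-2\gamma)\varepsilon.$$
Naming the likeliest state has loss $1-\mu^*$.

**An inequality.** Let $A,B\in[0,1]^m$ satisfy $A_i+B_j\le1$ for $i\ne j$. Let $s\ge t$ be the two largest entries of $B$. We claim that
$$\sum_\omega\mu_\omega\big[\pi_\omega A_\omega+(1-\pi_\omega)B_\omega\big]\le\Lambda(s,t):=(1-s)(1-\varepsilon)+t\varepsilon+(s-t)\mu^*.\tag{5}$$
Say $B_1=s$. For $\omega\ne1$, the bracket is at most $\pi_\omega(1-s)+(1-\pi_\omega)t$. For $\omega=1$, it exceeds this expression by at most $s-t$, because $A_1\le1-t$. Summing proves (5).

**Part (a).** For $i\ne j$, let $[i,j]$ be the histogram with $N$ reports of $i$ and $k$ reports of $j$. In state $\omega$, nature has two kinds of move. In each, the roles of the truthful experts are assigned uniformly at random.

- *Move A.* All truthful experts report $\omega$, and the adversaries report $j\neq\omega$. The aggregator sees $[\omega,j]$.
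- *Move B.* Exactly $k$ truthful experts report $\omega$, and everyone else reports $i\neq\omega$. The aggregator sees $[i,\omega]$.

Using move A with probability $\pi_\omega$, and move B otherwise, gives correctness exactly $q_\omega$. Since $N-k\ne k$, the truthful histogram determines the state, so regret equals loss.

Fix an aggregator. Let $A_\omega$ and $B_\omega$ be its smallest success probabilities over moves of each kind in state $\omega$. Its behavior on $[i,j]$ shows that $A_i+B_j\le1$. By (5), nature holds its success probability to $\Lambda(s,t)$ for some $0\le t\le s\le1$. The function $\Lambda$ is affine, with values $1-\varepsilon$, $\mu^*$ and $\varepsilon$ at the vertices of this triangle. Hence
$$R^*\ge\min\{\varepsilon,\ 1-\mu^*,\ 1-\varepsilon\}.$$

The $k$-ignorance random dictator has $A_\omega=1$ and $B_\omega=0$, so its worst-case regret is exactly $\varepsilon$. It is therefore optimal when $\varepsilon\le\min\{1/2,1-\mu^*\}$. If $\varepsilon>1/2$, following a random report is strictly better. If $\varepsilon>1-\mu^*$, naming the likeliest state is strictly better.

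**Part (b).** We give nature a third kind of move.

- *Move C.* Choose distinct $i,j\ne\omega$. Let $r\in\{1,\dots,m-2\}$ be the rank of $\omega$ among the states other than $i$ and $j$. Let $r$ truthful experts report $j$ and the rest report $i$. The adversaries complete the histogram to $[i,j]$.

Since $r<k<N/2$, the truthful histogram still determines the state. Its minority has size 0 under move A, size $k$ under move B and size $r$ under move C. Let $C_\omega$ be the aggregator's smallest success probability under move C. Then
$$A_i+B_j+\sum_{\omega\ne i,j}C_\omega\le1\qquad(i\ne j).\tag{6}$$
Nature may use move A alone, mix it with B, or mix it with C. So it can hold the success probability in state $\omega$ to
$$M_\omega=\min\{A_\omega,\ \pi_\omega A_\omega+(1-\pi_\omega)B_\omega,\ q_\omega A_\omega+(1-q_\omega)C_\omega\}.$$

Dropping the index $\omega$, define the nonnegative numbers
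$$C'=\min\{A,B,C\},\qquad A'=A-C',\qquad B'=\min\{B-C',\delta A'\}.$$
We have $M\le qA+(1-q)C'$. This is immediate if $C'=A$ or $C'=C$, and it follows from $\pi\le q$ if $C'=B\le A$. Consequently,
$$M\le\min\{\pi A+(1-\pi)B,\ qA+(1-q)C'\}=C'+\pi A'+(1-\pi)B'.$$

Let $c=\sum_\omega C'_\omega$. By (6), $A'_i+B'_j\le1-c$ for $i\ne j$. If $c=1$, then $A'=B'=0$ and the success probability is at most $\mu^*$. Otherwise apply (5) to $A'/(1-c)$ and $B'/(1-c)$. The success probability is at most $c\mu^*+(1-c)\Lambda(s,t)$.

The inequality $B'\le\delta A'$ now gives $0\le t\le s\le\delta(1-t)$. This triangle has vertices $(0,0)$, $(\delta,0)$ and $(\gamma,\gamma)$, where $\Lambda$ equals
$$1-\varepsilon,\qquad(1-\delta)(1-\varepsilon)+\delta\mu^*,\qquad1-\gamma-(1-2\gamma)\varepsilon.$$
So the success probability is at most $\max\{1-\varepsilon,\ \mu^*,\ 1-\gamma-(1-2\gamma)\varepsilon\}$. This matches the upper bounds. ∎

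## D Omitted Proofs in Section 6

We use the following form of Strassen's theorem [15]. Let two laws on $[0,1]$, of $x$ and of $z$, have equal means and satisfy $\mathbb E(x-t)_+\le\mathbb E(z-t)_+$ for all $t\in[0,1]$. Then they have a coupling with $\mathbb E[z\mid x]=x$.

### D.1 Proof of Theorem 6.1

The program is bounded. It is feasible, as one sees by supporting $q$ on $\{0,1\}$ and taking $w_i=(1-\delta)q$.

**Lower bound.** Take an optimal $(q,w)$. Draw $z\sim q$, and let $\omega=1$ with probability $z$. By (3c), the vector $(w_i(z)/q(z))_i$ lies in $[0,1]^N$ and sums to $N-k$. It is therefore a mixture of indicator vectors of sets of size $N-k$. Draw a set $I$ from this mixture, independently of $\omega$ given $z$.

Put $z_i=z$ for $i\in I$, and $z_i=\omega$ otherwise. Then $\Pr[\omega=1\mid z_i]=z_i$. Since $G_t(0)=G_t(1)=0$,
$$\mathbb E\,G_t(z_i)=\sum_zG_t(z)w_i(z).$$
This is affine in $t$ between consecutive points of $\mathcal Z$, while $\mathbb E_{F_i}G_t$ is concave in $t$. So (3b) holds for all $t\in[0,1]$.

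Because $G_t(x)=(1-t)x-(x-t)_+$, Strassen's theorem couples $z_i$ with some $x_i\sim F_i$ so that $\mathbb E[z_i\mid x_i]=x_i$. Let $K_i(\cdot\mid z_i)$ be the conditional law of $x_i$ in this coupling. At values that $z_i$ never takes, set $K_i=F_i$.

Using conditionally independent draws, let truthful expert $i$ report a draw from $K_i(\cdot\mid z_i)$. Her report has law $F_i$ and equals the posterior given that report. For each $i\notin I$, one adversary claims type $F_i$ and reports a draw from $K_i(\cdot\mid1-\omega)$.

Given $(z,I)$, the aggregator sees one draw from $K_i(\cdot\mid z)$ for each $i\in I$. For each $i\notin I$, it sees one draw from $K_i(\cdot\mid0)$ and one from $K_i(\cdot\mid1)$. Its input is thus independent of $\omega$ given $z$, and its loss is at least $\mathbb EH(z)=W$.

If the $F_i$ have no atoms, neither do the finitely many laws $K_i(\cdot\mid z_i)$. The proof of Lemma A.4 is unaffected by types. Applying it with $\xi=(z,I)$ gives $R^*\ge W$.

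**Upper bound.** Dualize (3a) and (3b), keeping the cone (3c). Linear programming duality gives $d_0,d_1\in\mathbb R$ and $\nu_i(t)\ge0$ with two properties. First,
$$W=\mu d_1+(1-\mu)d_0+\sum_{i,t}\nu_i(t)\,\mathbb E_{F_i}G_t.\tag{7}$$
Second, for every $z\in\mathcal Z$ and every set $I$ of size $N-k$,
$$H(z)\le zd_1+(1-z)d_0+\sum_{i\in I}\sum_t\nu_i(t)G_t(z).\tag{8}$$
Averaging over permutations of experts of the same type, we may assume that $\nu_i$ depends only on the type. Give a report $x$ of type $F_i$ the nonnegative scores
$$\phi^i_1(x)=\sum_t\nu_i(t)(1-t)\mathbf 1[x\le t],\qquad\phi^i_0(x)=\sum_t\nu_i(t)\,t\,\mathbf 1[x>t].$$
For all $x$ and $z$,
$$z\phi^i_1(x)+(1-z)\phi^i_0(x)\ge\sum_t\nu_i(t)G_t(z),\quad\text{with equality when }z=x.\tag{9}$$

Call a set of $N$ received reports *admissible* if its types match the list $F_1,\dots,F_N$. Let $c_\omega$ be $d_\omega$ plus the smallest total $\phi_\omega$-score of an admissible set. It can be found by sorting within each type.

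The minimizing sets for the two states share at least $2N-n=N-k$ reports. Choose $N-k$ shared reports. They belong to an admissible set, so they can be assigned to distinct truthful experts of the same types. Apply (9) to these reports, drop the other scores, and use (8). This gives
$$zc_1+(1-z)c_0\ge H(z)$$
for $z\in\mathcal Z$, and hence for all $z\in[0,1]$.

By the minimax theorem for finite games, some mixed action has expected loss at most $c_\omega$ in each state $\omega$. The aggregator plays this mixed action. The truthful reports are admissible, so $c_\omega\le d_\omega+\sum_i\phi^i_\omega(x_i)$. By the equality case of (9) and by (7), the right side has expectation $W$. ∎

### D.2 Proof of Corollary 6.2

Here $\mathcal Z=\{0,1/2,1\}$, and the objective is $r=q(1/2)/2$. Constraint (3a) can be met exactly when $r\le\min\{\mu,1-\mu\}$. Constraint (3b) says $w_i(1/2)\le2e_i$. So (3c) can be met exactly when
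$$\sum_i\min\{e_i,r\}\ge(N-k)r.$$
The left side equals $\min_{0\le j\le N}\{e_1+\dots+e_j+(N-j)r\}$. The condition is therefore
$$r\le\rho_j:=\frac{e_1+\dots+e_j}{j-k}\qquad\text{for all }j>k,$$
which gives the formula for $W$.

Let $j$ be the largest minimizer of $\rho_j$. Each $\rho_{i+1}$ is a strict convex combination of $\rho_i$ and $e_{i+1}$, and $\rho_{k+1}\ge e_{k+1}$. It follows that $e_j\le\rho_j$, and that $\rho_j<e_{j+1}$ if $j<N$. So no truthful expert outside the first $j$ shares a type with one of them.

Let $E$ be the number of wrong votes among these $j$ experts. Then $X\ge j-E$ in state 1 and $X\le E+k$ in state 0. In both states, the stated rule has loss at most $E/(j-k)$, whose expectation is $\rho_j$. The two constants attain $\mu$ and $1-\mu$. ∎
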